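\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{RQP: Regularized Quasi-Newton Pricing with Logarithmic Regret for Every Distribution and Almost Every Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RQP, a regularized stochastic quasi-Newton method, is proposed to price resources that are allocated online to $T$ independent requests from an unknown distribution. Logarithmic regret is known for this problem under structural hypotheses on the distribution, and there are instances on which every policy has polynomial regret. It is shown that the distribution alone is never the obstruction: for every distribution of bounded requests and almost every vector of per period budgets, RQP has regret $O(\log T)$. It solves no linear programs and stores no past requests. A scalar version has a logarithmic bound that is valid at every horizon, holds outside an arbitrarily small fraction of budgets, and has constants that do not depend on the distribution. For smooth nondegenerate instances the optimal coefficient of $\log T$ is determined. It equals $\tr(Q\Sigma)/2$ when the distribution is known and, in the local minimax sense, $\tr(Q\Sigma)$ when it is not. Here $Q$ is the curvature of the fluid value and $\Sigma$ is the covariance of the optimal consumption. RQP comes arbitrarily close to the latter coefficient.
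\end{abstract}

\section{Introduction}\label{sec_intro}

Online allocation algorithms distribute a fixed stock of resources among requests that have to be answered as they arrive. Consider $m$ resources and requests $\theta_1,\ldots,\theta_T$ drawn independently from a distribution $P$. A request $\theta$ comes with a compact menu $\cM(\theta)\subseteq[0,1]\times[0,1]^m$ that contains $(0,0)$. Option $(r,a)\in\cM(\theta)$ earns the reward $r$ and consumes the resources $a$. A policy knows $T$ and the per period budget $\rho\in(0,1)^m$. It observes $\theta_t$, irrevocably selects $(r_t,a_t)\in\cM(\theta_t)$, and has to keep $\sum_t a_t\le T\rho$ on every sample path. Call a measurable map $\theta\mapsto(r(\theta),a(\theta))\in\operatorname{conv}\cM(\theta)$ a rule. The fluid value and the regret are
\begin{equation}\label{eq_regret}
V(\beta):=\max_{\text{rules}}\big\{\E\, r(\theta):\ \E\, a(\theta)\le\beta\big\},
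\qquad
R_T:=TV(\rho)-\E\sum_{t=1}^T r_t .
\end{equation}
Since $TV(\rho)$ is at least the expected reward of the best allocation in hindsight, upper bounds on $R_T$ apply to that benchmark too. The model covers online linear programming with nonnegative data \cite{LiYe} and network revenue management \cite{JasinKumar}. It is also a finite horizon form of resource allocation in wireless systems \cite{Ribeiro}.

Stochastic gradient descent (SGD) on resource prices has regret $O(\sqrt T)$ for all $P$ \cite{LiSunYe,BLM}. Faster rates have required hypotheses on $P$. Bounded regret is possible with finitely many request types \cite{JasinKumar,VeraBanerjee,ChenLiYe}. For continuous distributions, logarithmic regret goes back to the knapsack problem \cite{Lueker}. With several resources and unknown $P$, re-solving an empirical program gives $O(\log T\log\log T)$ \cite{LiYe}, later improved to the optimal order $\log T$ \cite{Bray,Ma}, under growth, smoothness, and nondegeneracy conditions. For known $P$, local smoothness of $V$ is exploited in \cite{BBP}, and nondegeneracy is traded for conditions on reward distributions in \cite{JMZ,ChenWang}. The first order methods of \cite{Gao} reach $\tilde O(T^{1/3})$ under quadratic growth of the dual function. Some hypothesis is unavoidable, because there are distributions and budgets for which every policy has polynomial regret, even with one resource \cite{BKK}.

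Two questions remain. The first is which unknown distributions admit logarithmic regret. The second is what the best coefficient of $\log T$ is, and how much of it is the cost of learning $P$. Exact coefficients are available for particular problems with one resource and known distribution \cite{Gnedin}, but we know of no general formula.

In this paper we answer the first question up to a null set of budgets, and the second for smooth nondegenerate instances. The method comes from the RES algorithm of Mokhtari and Ribeiro \cite{RES}; see also \cite{DFP}. RES obtains curvature from secant pairs computed by evaluating the same samples at different points, and multiplies stochastic gradients by the estimated inverse Hessian plus a bias $\Gamma I$. Its analysis needs smooth and strongly convex sample functions, whereas ours are typically piecewise linear and even their average need not have a Hessian. The observation that makes the method applicable is that the \emph{inverse} Hessian of the dual function is the curvature $Q=-\nabla^2V(\rho)$ of a concave function. It therefore exists at almost every budget, whatever $P$ is. It is often singular, but $Q+\Gamma I$ is positive definite and defines a quadratic that bounds the dual function from below near its minimum. We show that this one sided bound is all that the regret analysis needs.

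We start by recalling SGD (Section \ref{sec_algorithm}), and then introduce the price update (Section \ref{sec_update}) and the curvature estimate (Section \ref{sec_rqp}) that make up regularized quasi-Newton pricing (RQP). The regret is then analyzed (Section \ref{sec_regret}). With the bias term alone, it is at most $m\Gamma(20+\log T)$ for every $P$, every $T$, and all but a fraction $O(m/\Gamma)$ of the budgets in a given cube (Theorem \ref{thm_finite}). With the curvature estimate, it is at most $(\tr(Q\Sigma)+m\Gamma+o(1))\log T$ for every $P$, every $\Gamma>0$, and almost every budget (Theorem \ref{thm_rqp}). We complement these results with matching lower bounds for smooth nondegenerate instances, which show that not knowing $P$ asymptotically doubles the regret (Section \ref{sec_optimality}). The constants are evaluated for online linear programs (Section \ref{sec_olp}).

\section{Algorithm definition}\label{sec_algorithm}

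Fix $\nu>0$ such that $\rho\in[\nu,1-\nu]^m$ and let $A:=2\sqrt m/\nu$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M^2:=x^\top Mx$, and $\chi_j$ for the $j$th coordinate vector. Menus are assumed to depend measurably on $\theta$, so that the expectations of rules form a compact convex set \cite{Aumann}. Hence $V:[0,1]^m\to[0,1]$ is concave, nondecreasing, and upper semicontinuous.

We enlarge the menus so that $(r,a)\in\cM(\theta)$ and $a\le\tilde a\le\mathbf 1$ imply $(r,\tilde a)\in\cM(\theta)$. Selecting $(r,\tilde a)$ means serving $(r,a)$ and writing off the difference. This changes neither $V$ nor the rewards that policies can earn. It lets us impose the constraint in \eqref{eq_regret} with equality and work with prices of either sign.

For prices $w\in\mathbb R^m$ define the sample function $f(w,\theta):=\max_{(r,a)\in\cM(\theta)}(r-w^\top a)$. We call a measurable maximizer $(r(w,\theta),a(w,\theta))$ the best response to $w$. The dual function for the budget $\beta$ is
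\begin{equation}\label{eq_dual}
F_\beta(w):=\beta^\top w+\E f(w,\theta)=\max_{\tilde\beta\in[0,1]^m}\big[V(\tilde\beta)+w^\top(\beta-\tilde\beta)\big],
\end{equation}
and $\beta-a(w,\theta)$ is a stochastic subgradient of $F_\beta$. For $\beta\in(0,1)^m$ the minimum of $F_\beta$ is $V(\beta)$, and its minimizers are the supergradients of $V$ at $\beta$. Since $V$ is nondecreasing and $0\le V(0)\le V(\beta)-\beta^\top w$, they satisfy
\begin{equation}\label{eq_price_bound}
w\ge0,\qquad \beta^\top w\le1 .
\end{equation}

Given $\beta$ and a horizon $S$, SGD starts from $u_1=0$ and iterates
\begin{equation}\label{eq_sgd}
u_{t+1}=\Pi\Big[u_t-\frac{2}{\nu\sqrt{mS}}\big(\beta-a(u_t,\theta_t)\big)\Big],
\end{equation}
where $\Pi$ is the projection on the ball of radius $2/\nu$. The SGD policy starts with the stock $S\beta$ and selects the best response to $u_t$ as long as one unit of each resource remains. It selects $(0,0)$ afterwards. The following guarantees are standard \cite{LiSunYe,BLM}.

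\begin{proposition}\label{prop_sgd}
Let $\|\beta-\rho\|_\infty\le\nu/2$. (i) The SGD policy earns at least $SV(\beta)-2A\sqrt S$ in expectation. (ii) For $\Lambda\ge1$, the average $\bar u$ of $u_1,\ldots,u_S$ satisfies $F_\beta(\bar u)\le V(\beta)+3A\sqrt{\Lambda/S}$ with probability at least $1-e^{-\Lambda}$.
\end{proposition}

\begin{IEEEproof} See Appendix A. \end{IEEEproof}

\subsection{Preconditioned price update}\label{sec_update}

Prices have to learn the minimizer of $F_\rho$, and they have to correct random deviations of the stock. We keep one variable for each task. The vector $p_t$ estimates the minimizer. The vector $\rho_t$ is the stock left after request $t$, divided by $T-t$. A matrix $M\succ0$ converts deviations of $\rho_t$ into price corrections. The update is given in Algorithm \ref{alg_update}, where $\Pi_\cC$ is the projection on $\cC$ in the norm $\|\cdot\|_{M^{-1}}$.

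\begin{algorithm}[t]
\caption{Preconditioned price update}\label{alg_update}
\begin{algorithmic}[1]
\Require Horizon $T$, budget $\rho$, matrix $M\succ0$, closed convex set $\cC$, threshold $h\in(0,\nu/4]$.
\State Set $t=1$ and $\rho_0=\rho$. Pick any $p_0\in\cC$.
\While{$\|\rho_{t-1}-\rho\|_\infty\le h$ and $T-t\ge1/h$}
\State Compute the prices $w_t=p_{t-1}-M(\rho_{t-1}-\rho)$.
\State Serve $\theta_t$ with the best response $(r_t,a_t)$ to $w_t$.
\State Compute the stochastic gradient $s_t=\rho_{t-1}-a_t$.
\State Update $\rho_t=\rho_{t-1}+s_t/(T-t)$ and $p_t=\Pi_\cC[\,p_{t-1}-Ms_t/t\,]$. Increase $t$ by one.
\EndWhile
\State Let $\tau=t-1$. Serve the remaining requests with the SGD policy for $\beta=\rho_\tau$ and $S=T-\tau$.
\end{algorithmic}
\end{algorithm}

The algorithm is always feasible, because inside the loop the stock $(T-t+1)\rho_{t-1}$ is at least $3\nu/(4h)\ge1$ in every coordinate. An iteration changes each coordinate of $\rho_t$ by at most $h$. Hence $\|\rho_\tau-\rho\|_\infty\le2h\le\nu/2$, and Proposition \ref{prop_sgd} applies to Step 8.

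When the projection is inactive, Steps 3 and 6 combine into
\begin{equation}\label{eq_res_form}
w_{t+1}=w_t-\epsilon_tMs_t,\qquad \epsilon_t:=\frac1t+\frac1{T-t}.
\end{equation}
With $M$ equal to an inverse Hessian estimate plus $\Gamma I$, this is the descent step of \cite{RES}. Steering by $\rho_t$ is the principle of re-solving \cite{JasinKumar}, and the step size $\epsilon_t$ is what results from linearizing the re-solving rule of \cite{LiYe}.

\subsection{RQP: Regularized quasi-Newton pricing}\label{sec_rqp}

RQP estimates $M$ during a short initial stage. For $T\ge2$ let
\begin{equation}\label{eq_parameters}
\Lambda:=\log((m+1)T),\qquad N:=\lceil\Lambda^{3/2}\rceil,\qquad h:=\frac\nu4\Lambda^{-1/10}.
\end{equation}
Let $y_0:=0$ and $y_j:=h\chi_j$. On the first $N$ requests, run $m+1$ copies of \eqref{eq_sgd} with $S=N$ and budgets $\rho-y_j$, and call their averages $\bar u_0,\ldots,\bar u_m$. At a minimizer of $F_{\rho-y_j}$, the function $F_\rho$ has the subgradient $y_j$. Thus $v_j:=\bar u_j-\bar u_0$ is a variable variation that corresponds approximately to the gradient variation $y_j$. We fit the secant conditions $Zy_j=v_j$ and regularize,
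\begin{equation}\label{eq_fit}
\hat Q:=\argmin_{Z\succeq0}\sum_{j=1}^m\|Zy_j-v_j\|^2,\qquad
M:=\hat Q+\Gamma I,\qquad
\cC:=\Big\{p:\|p-\bar u_0\|_{M^{-1}}\le\tfrac12\sqrt\Gamma h\Big\}.
\end{equation}
Since all pairs are available at once, this fit takes the place of the BFGS recursion in \cite{RES}. It amounts to symmetrizing $[v_1,\ldots,v_m]/h$ and setting its negative eigenvalues to zero.

\begin{algorithm}[t]
\caption{RQP: Regularized quasi-Newton pricing}\label{alg_rqp}
\begin{algorithmic}[1]
\Require Horizon $T$, budget $\rho$, constant $\Gamma>0$.
\State Serve the first $\min\{N,T\}$ requests with the SGD policy for $\beta=\rho$. Stop if $T\le N$.
\State On the same requests, compute $\bar u_0,\ldots,\bar u_m$ [cf. \eqref{eq_sgd}].
\State Compute $M$ and $\cC$ [cf. \eqref{eq_fit}].
\State Serve the other requests with Algorithm \ref{alg_update}, using the horizon $T-N$ and the parameters $\rho,M,\cC,h$.
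\end{algorithmic}
\end{algorithm}

The policy is summarized in Algorithm \ref{alg_rqp}. It stores $O(m^2)$ numbers. After the initial stage, a request costs one best response and $O(m^2)$ operations, because $\Pi_\cC$ is a radial scaling.

\begin{remark}
One could instead perturb the prices and measure the change in consumption. That would estimate a Hessian of $F_\rho$, which need not exist at the optimal prices. With finitely many request types and finite menus, for instance, the optimal prices sit at a kink. Perturbing the budget estimates the curvature of $V$, which does exist for almost every $\rho$. The perturbed prices are only evaluated on requests that are being served anyway, so they cause no regret.
\end{remark}

\section{Regret}\label{sec_regret}

Fix a minimizer $w^*$ of $F_\rho$ and an optimal rule $(r^*,a^*)$ with $\E a^*=\rho$. Define the primal and dual gaps
\begin{equation}\label{eq_gaps}
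\Psi(y):=V(\rho)-w^{*\top}y-V(\rho-y),\qquad D(e):=F_\rho(w^*+e)-V(\rho),
\end{equation}
with $\Psi(y):=\infty$ if $\rho-y\notin[0,1]^m$. Both are nonnegative, closed, and convex, and both vanish at the origin. By \eqref{eq_dual} they are conjugate,
\begin{equation}\label{eq_conjugate}
D(e)=\max_y\big[e^\top y-\Psi(y)\big].
\end{equation}

The loss of an option $(r,a)$ for the request $\theta$ is $f(w^*,\theta)-(r-w^{*\top}a)\ge0$. The optimal rule has expected loss $F_\rho(w^*)-V(\rho)=0$, so its loss vanishes almost surely. Let $\ell_t$ be the loss of $(r_t,a_t)$, and let $g_t:=\rho-a_t$ and $G_t:=g_1+\cdots+g_t$. Let $\cF_t$ be generated by $\theta_1,\ldots,\theta_t$ and the random seed of the policy, if any. Since $\ell_t+w^{*\top}g_t=f(w^*,\theta_t)+\rho^\top w^*-r_t$, Wald's identity gives
\begin{equation}\label{eq_wald}
\E\Big[\tau V(\rho)-\sum_{t\le\tau}r_t\Big]=\E\Big[\sum_{t\le\tau}\ell_t+w^{*\top}G_\tau\Big]
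\end{equation}
for every stopping time $\tau\le T$. If $(r_t,a_t)$ is a best response to $\cF_{t-1}$-measurable prices $w^*+e$, then $\ell_t=f(w^*,\theta_t)-f(w^*+e,\theta_t)-e^\top a_t$. It follows that
\begin{equation}\label{eq_loss}
\E[\ell_t\mid\cF_{t-1}]=e^\top\E[g_t\mid\cF_{t-1}]-D(e),
\qquad \ell_t\le e^\top(a^*(\theta_t)-a_t)\le\|e\|_1 .
\end{equation}

We first analyze Algorithm \ref{alg_update} under a condition on its parameters.

\begin{assumption}\label{ass_parameters}
The set $\cC$ contains $w^*$, and $\|M^{-1}(p-w^*)\|_\infty\le h$ for all $p\in\cC$. There is $\gamma>0$ such that
\begin{equation}\label{eq_envelope}
\Psi(y)\le\tfrac12y^\top(M-\gamma I)y\qquad\text{whenever }\|y\|_\infty\le2h .
\end{equation}
\end{assumption}

The assumption only asks that $M$ overestimate the curvature of $V$ at the single point $\rho$. It allows ties, atoms, and discontinuous best responses. Write $\Delta_t:=\rho_t-\rho=G_t/(T-t)$ and define the potential
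\begin{equation}\label{eq_potential}
\Phi_t:=\frac t2\|p_t-w^*\|_{M^{-1}}^2+\frac{T-t}2\|\Delta_t\|_M^2 .
\end{equation}
The estimation error is weighted by the time elapsed and the stock error by the time remaining. With these weights the two errors combine into the error in the prices, as we show next.

\begin{lemma}\label{lem_potential}
Consider Algorithm \ref{alg_update} and let Assumption \ref{ass_parameters} hold. On the event $\{t\le\tau\}\in\cF_{t-1}$,
\begin{equation}\label{eq_drift}
\E[\ell_t+\Phi_t\mid\cF_{t-1}]\le\Phi_{t-1}+\frac{\epsilon_t}2\,\E\big[\|s_t\|_M^2\mid\cF_{t-1}\big].
\end{equation}
If $\cC=\{w^*\}$, the same holds with $1/(T-t)$ in place of $\epsilon_t$.
\end{lemma}

\begin{IEEEproof}
Let $x:=p_{t-1}-w^*$, $\Delta:=\Delta_{t-1}$, and $e:=w_t-w^*=x-M\Delta$. Projecting on $\cC$ does not increase the distance to $w^*$. Therefore
\[
\Phi_t\le\frac t2\Big\|x-\frac{Ms_t}t\Big\|_{M^{-1}}^2+\frac{T-t}2\Big\|\Delta+\frac{s_t}{T-t}\Big\|_M^2 .
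\]
Expand the squares and subtract $\Phi_{t-1}$. Then substitute $x=e+M\Delta$ and $s_t=g_t+\Delta$ to obtain
\begin{align}
\Phi_t-\Phi_{t-1}&\le\tfrac12\|x\|_{M^{-1}}^2-\tfrac12\|\Delta\|_M^2-e^\top s_t+\tfrac{\epsilon_t}2\|s_t\|_M^2\nonumber\\
&=\tfrac12\|e\|_{M^{-1}}^2-e^\top g_t+\tfrac{\epsilon_t}2\|s_t\|_M^2 .\label{eq_identity}
\end{align}
The vector $y:=M^{-1}e=M^{-1}x-\Delta$ has $\|y\|_\infty\le2h$. Using it in \eqref{eq_conjugate} and applying \eqref{eq_envelope} gives $D(e)\ge\frac12\|e\|^2_{M^{-1}}$. By \eqref{eq_loss}, the conditional expectation of $e^\top g_t$ is thus at least $\frac12\|e\|^2_{M^{-1}}+\E[\ell_t\mid\cF_{t-1}]$. This proves \eqref{eq_drift}. If $\cC=\{w^*\}$, then $x=0$ and the first term of $\Phi_t$ vanishes, so the term $\|s_t\|_M^2/(2t)$ does not arise.
\end{IEEEproof}

The potential also pays for the deviation of the stock at the time the loop is left.

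\begin{proposition}\label{prop_regret}
Under Assumption \ref{ass_parameters}, the regret of Algorithm \ref{alg_update} satisfies
\begin{equation}\label{eq_master}
R_T\le\frac12\,\E\sum_{t\le\tau}\epsilon_t\|s_t\|_M^2+\frac{2A^2}{\gamma h^2}+\frac{3A}{\sqrt h}.
\end{equation}
If $\cC=\{w^*\}$, the same holds with $1/(T-t)$ in place of $\epsilon_t$.
\end{proposition}

\begin{IEEEproof}
Let $S:=T-\tau$. Given $\cF_\tau$, Step 8 earns at least $SV(\rho_\tau)-2A\sqrt S$ in expectation. Combine this with \eqref{eq_wald} and $G_\tau=S\Delta_\tau$, and then use \eqref{eq_envelope}, to get
\[
R_T\le\E\Big[\sum_{t\le\tau}\ell_t+S\,\Psi(-\Delta_\tau)+2A\sqrt S\Big]
\le\E\Big[\sum_{t\le\tau}\ell_t+\Phi_\tau\Big]+\E\Big[2A\sqrt S-\frac\gamma2S\|\Delta_\tau\|^2\Big].
\]
Since $\Phi_0=0$, Lemma \ref{lem_potential} bounds the first expectation by the sum in \eqref{eq_master}. For the second, consider the two ways of leaving the loop. If $\|\Delta_\tau\|_\infty>h$, the bracket is at most $\max_{S\ge0}(2A\sqrt S-\gamma h^2S/2)=2A^2/(\gamma h^2)$. Otherwise $S<1+1/h\le2/h$, and the bracket is at most $3A/\sqrt h$.
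\end{IEEEproof}

It remains to see when \eqref{eq_envelope} holds. Quadratic growth is known to be generic for linear perturbations of convex functions \cite{DL}. We need a quantitative form that is uniform in $P$, and we obtain it with the classical argument of sliding paraboloids; see, e.g., \cite{CC}.

\begin{lemma}\label{lem_paraboloid}
Let $P$ be arbitrary, let $L>0$, and let $\cB=\prod_i[b_i,b_i+\sigma]\subseteq[\nu,1-\nu]^m$. For all $\rho\in\cB$ outside a set of relative volume at most $2m/(\nu\sigma L)$, it holds that $\Psi(y)\le L\|y\|^2/2$ whenever $\|y\|_\infty\le\nu/2$.
\end{lemma}

\begin{IEEEproof}
We may assume $2/(\nu L)<\sigma$. Let $\cD:=[\nu/2,1-\nu/2]^m$ and $\cB^-:=\prod_i[b_i+2/(\nu L),\,b_i+\sigma]$. By \eqref{eq_price_bound}, supergradients of $V$ at points of $\cD$ belong to $[0,2/\nu]^m$. Hence $x-w/L\in\cB$ for every $x\in\cB^-$ and every such supergradient $w$.

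For $x\in\cB^-$, let $\rho$ minimize $V(\beta)+\frac L2\|\beta-x\|^2$ over $\beta\in\cD$, and let $w$ be any supergradient at $\rho$. Since $V$ lies below its tangent, $\rho$ also minimizes $w^\top\beta+\frac L2\|\beta-x\|^2$ over $\cD$. Therefore $\rho=x-w/L\in\cB$, and the minimality of $\rho$ reads
\begin{equation}\label{eq_contact}
V(\beta)\ge V(\rho)+w^\top(\beta-\rho)-\tfrac L2\|\beta-\rho\|^2\qquad\text{for all }\beta\in\cD.
\end{equation}
This is the claimed bound on $\Psi$. Let $\mathcal G\subseteq\cB$ be the compact set of all minimizers obtained in this way.

Consider a second triple $(x',\rho',w')$. Apply \eqref{eq_contact} at $\beta=x-w'/L=\rho+(w-w')/L$, and bound $V(\beta)$ from above by the tangent at $\rho'$. The result is
\[
\tfrac1{2L}\|w-w'\|^2\le V(\rho')-V(\rho)+w'^\top(\rho-\rho').
\]
Adding the same inequality with the triples exchanged gives $\|w-w'\|^2\le-L(w-w')^\top(\rho-\rho')$. Since $x-x'=\rho-\rho'+(w-w')/L$, it follows that $\|x-x'\|\le\|\rho-\rho'\|$. Thus $\rho\mapsto x$ is a 1-Lipschitz map from $\mathcal G$ onto $\cB^-$. Such maps do not increase volume, so the relative volume of $\mathcal G$ is at least $(1-2/(\nu\sigma L))^m\ge1-2m/(\nu\sigma L)$.
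\end{IEEEproof}

\begin{theorem}\label{thm_finite}
Consider Algorithm \ref{alg_update} with $M=\Gamma I$, $\Gamma\ge4/\nu^2$, $\cC=[0,1/\nu]^m$, and $h=\nu/4$. Let $P$ be arbitrary and let $\cB$ be a cube of side $\sigma$ as in Lemma \ref{lem_paraboloid}. For all $\rho\in\cB$ outside a set of relative volume at most $4m/(\nu\sigma\Gamma)$,
\begin{equation}\label{eq_finite}
R_T\le m\Gamma\,(20+\log T)\qquad\text{for all }T\ge1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Lemma \ref{lem_paraboloid} with $L=\Gamma/2$ gives \eqref{eq_envelope} with $\gamma=\Gamma/2$. By \eqref{eq_price_bound}, $w^*\in\cC$ and $\|p-w^*\|_\infty/\Gamma\le1/(\nu\Gamma)\le h$ on $\cC$. Hence Assumption \ref{ass_parameters} holds. Since $\|s_t\|^2\le m$, the first term of \eqref{eq_master} is at most $m\Gamma(1+\log T)$. The other two are $256m/(\Gamma\nu^4)\le16m\Gamma$ and $12\sqrt m\,\nu^{-3/2}\le3m\Gamma$.
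\end{IEEEproof}

The exceptional set in Theorem \ref{thm_finite} depends on $P$, but the policy, the regret bound, and the bound on the volume do not. The proof also gives \eqref{eq_finite} at any given budget for which $F_\rho(w)-V(\rho)\ge\|w-w^*\|^2/\Gamma$ on $\{w\ge0:\|w\|\le2/\nu\}$. Indeed, for $\|y\|_\infty\le\nu/2$ the maximum in $\Psi(y)=\max_w[(w-w^*)^\top y-D(w-w^*)]$ is attained in that set, so $\Psi(y)\le\Gamma\|y\|^2/4$. In our model, quadratic growth around a unique dual minimizer thus suffices for a first order method to have logarithmic regret, in place of the rate $\tilde O(T^{1/3})$ of \cite{Gao}.

\subsection{Coefficient of the logarithm}\label{sec_coefficient}

Theorem \ref{thm_finite} leaves out a set of positive volume, and shrinking that set increases the regret everywhere else. The curvature estimate removes this tradeoff.

\begin{assumption}\label{ass_alexandrov}
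There is $Q\succeq0$ such that $\Psi(y)=\frac12y^\top Qy+o(\|y\|^2)$ as $y\to0$.
\end{assumption}

Alexandrov's theorem states that a concave function on an open convex set has a second order expansion at almost every point \cite[Sec.~6.4]{EG}. Hence, for every $P$, Assumption \ref{ass_alexandrov} holds at almost every $\rho$. Define
\begin{equation}\label{eq_constant}
c:=\E\|a^*(\theta)-\rho\|_Q^2=\tr(Q\Sigma),\qquad \Sigma:=\operatorname{Cov}(a^*(\theta)).
\end{equation}
Best responses need not converge to $a^*$ as prices converge to $w^*$. The next lemma will show that they do so in the directions that $Q$ measures.

\begin{lemma}\label{lem_splice}
A rule $(r,a)$ with expected loss $\bar\ell$ satisfies $\Psi(\rho-\E a)\le\bar\ell$. For any $Q\succeq0$ it also satisfies
\begin{equation}\label{eq_splice}
\E\|a-a^*\|_Q\le2m\,\sup\{\|y\|_Q:\Psi(y)\le\bar\ell\,\}.
\end{equation}
\end{lemma}

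\begin{IEEEproof}
The first claim follows from $\bar\ell=V(\rho)-w^{*\top}(\rho-\E a)-\E r$ and $\E r\le V(\E a)$. Given a set $B$ of requests, consider the rule that equals $(r,a)$ on $B$ and $(r^*,a^*)$ elsewhere. Its expected loss is at most $\bar\ell$. By the first claim, $y_B:=\E[\mathbf 1_B(a^*-a)]$ satisfies $\Psi(y_B)\le\bar\ell$. Take for $B$ each of the $2m$ sets on which a given coordinate of $Q^{1/2}(a^*-a)$ has a given sign. Summing bounds $\E\|Q^{1/2}(a^*-a)\|_1$ by the right hand side of \eqref{eq_splice}.
\end{IEEEproof}

Under Assumption \ref{ass_alexandrov}, convexity shows that $\Psi(y)=0$ implies $Qy=0$. The case $\bar\ell=0$ of \eqref{eq_splice} then shows that $c$ does not depend on the choice of $a^*$.

With $h$ as in \eqref{eq_parameters}, let
\begin{equation}\label{eq_omega}
\omega:=\sup_{0<\|y\|_\infty\le\sqrt h}\frac{|\Psi(y)-\frac12y^\top Qy|}{\|y\|^2},
\qquad
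\kappa:=\Big(5\omega+\frac{3A\Lambda^{-1/4}}{h^2}\Big)^{1/2}.
\end{equation}
Note that $2h\le\sqrt h$ and $\Lambda^{-1/4}/h^2=O(\Lambda^{-1/20})$. Under Assumption \ref{ass_alexandrov}, both $\omega$ and $\kappa$ vanish as $T\to\infty$.

\begin{lemma}\label{lem_secant}
If $T>N$ and $\kappa\le1$, then with probability at least $1-1/T$,
\begin{equation}\label{eq_secant}
\|\bar u_0-w^*\|\le(1+\|Q\|)\kappa h,\qquad \|\hat Q-Q\|\le2\sqrt m\,(1+\|Q\|)\kappa .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\xi:=3A\Lambda^{-1/4}$. By Proposition \ref{prop_sgd} and a union bound, with probability at least $1-1/T$ we have $F_{\rho-y_j}(\bar u_j)\le V(\rho-y_j)+\xi$ for $j=0,\ldots,m$. For $\|z\|\le h$, use $\tilde\beta=\rho-y_j-z$ in \eqref{eq_dual} to get
\[
(\bar u_j-w^*)^\top z\le\Psi(y_j+z)-\Psi(y_j)+\xi\le z^\top Qy_j+\tfrac12\|Q\|\|z\|^2+\kappa^2h^2 .
\]
Choose $z$ of length $\kappa h$ in the direction of $\bar u_j-w^*-Qy_j$. This yields $\|\bar u_j-w^*-Qy_j\|\le(1+\|Q\|)\kappa h$, and the case $j=0$ is the first claim. It also follows that $[v_1,\ldots,v_m]/h$ is within $2\sqrt m(1+\|Q\|)\kappa$ of $Q$ in Frobenius norm. Projecting on the positive semidefinite cone does not increase this distance.
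\end{IEEEproof}

\begin{theorem}\label{thm_rqp}
Let $P$ be arbitrary and let $\Gamma>0$. At every $\rho$ that satisfies Assumption \ref{ass_alexandrov}, and thus at almost every $\rho$, the regret of RQP satisfies
\begin{equation}\label{eq_rqp}
R_T\le\big(c+m\Gamma+o(1)\big)\log T .
\end{equation}
If $P$ is known, Algorithm \ref{alg_update} with $M=Q+\Gamma I$, $\cC=\{w^*\}$, and $h$ as in \eqref{eq_parameters} attains half of this bound.
\end{theorem}

\begin{IEEEproof}
The first $N$ requests contribute at most $2A\sqrt N=O(\Lambda^{3/4})$ to the regret. Failure of \eqref{eq_secant} contributes at most one. Condition on an initial stage for which \eqref{eq_secant} holds; the later requests are independent of it.

We verify Assumption \ref{ass_parameters} for large $T$. As soon as $2\omega+\|\hat Q-Q\|\le\Gamma/2$, inequality \eqref{eq_envelope} holds with $\gamma=\Gamma/2$. Since $M\succeq\Gamma I$, we have $w^*\in\cC$ as soon as $(1+\|Q\|)\kappa\le\Gamma/2$. Every $p\in\cC$ then satisfies $\|M^{-1}(p-w^*)\|\le\Gamma^{-1/2}\|p-w^*\|_{M^{-1}}\le h$. Hence Proposition \ref{prop_regret} applies, and the last two terms of \eqref{eq_master} are $O(\Lambda^{1/5})$.

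For $t\le\tau$ we have $\|M^{-1}(w_t-w^*)\|_\infty\le2h$. As $M$ is bounded, \eqref{eq_loss} shows that the best response to $w_t$ has loss $O(h)$. If $\Psi(y)$ is finite, then $\|y\|_\infty\le1$, and convexity together with \eqref{eq_omega} gives
\[
\sqrt h\,\Psi(y)\ge\Psi(\sqrt h\,y)\ge\tfrac h2\|y\|_Q^2-m\omega h .
\]
Thus $\Psi(y)=O(h)$ implies $\|y\|_Q^2=O(\sqrt h+\omega)$. By Lemma \ref{lem_splice}, $\E[\|a_t-a^*(\theta_t)\|_Q\mid\cF_{t-1}]=o(1)$ uniformly over $t\le\tau$. We also have $\|\Delta_{t-1}\|_\infty\le h$, $\|s_t\|^2\le m$, and $M=Q+\Gamma I+o(1)$. Therefore
\[
\E\big[\|s_t\|_M^2\mid\cF_{t-1}\big]\le c+m\Gamma+o(1).
\]
Substituting in \eqref{eq_master} and using $\frac12\sum_t\epsilon_t\le1+\log T$ proves \eqref{eq_rqp}. For known $P$ the argument is the same, without the initial stage and with $1/(T-t)$ in place of $\epsilon_t$.
\end{IEEEproof}

The two summands of $M$ have different roles in this proof. The secant estimate covers the directions of large curvature, whose size is unknown. The bias $\Gamma I$ covers the null space of $Q$, which contains the directions in which requests tie, and it absorbs the errors of estimation and expansion. Note also that Assumption \ref{ass_alexandrov} enters only through $\omega\to0$. For fixed $Q$, the bound \eqref{eq_rqp} is therefore uniform over any family of distributions, possibly depending on $T$, on which $\omega\to0$ uniformly.

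\section{Optimality}\label{sec_optimality}

We now show that the coefficients in Theorem \ref{thm_rqp} cannot be improved on smooth nondegenerate instances.

\begin{assumption}\label{ass_smooth}
In a neighborhood of $\rho$, the function $V$ is twice continuously differentiable and depends only on the coordinates in a set $J$. The block $Q_{JJ}$ of $Q=-\nabla^2V(\rho)$ is positive definite.
\end{assumption}

The resources in $J$ are scarce and the others are slack. Since a policy can be tailored to any single distribution, the cost of learning has to be measured over a set of distributions. We use the shrinking neighborhoods
\begin{equation}\label{eq_neighborhood}
\cN_T:=\Big\{P'\ll P:\ \Big|\frac{dP'}{dP}-1\Big|\le\delta\Big\},\qquad \delta:=\frac1{\log T}.
\end{equation}
For $P'\in\cN_T$, write $\E'$, $w'$, $a'$, $\Psi'$, and $D'$ for the counterparts of $\E$, $w^*$, $a^*$, $\Psi$, and $D$. We keep the matrix $Q$ of $P$ and let $c':=\E'\|a'-\rho\|_Q^2$.

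\begin{lemma}\label{lem_stability}
Let Assumption \ref{ass_smooth} hold and let $\alpha\in(0,1/2)$. There are $b,K>0$ such that the following hold for all large $T$ and all $P'\in\cN_T$.
\begin{enumerate}
\item[(a)] $\Psi'(y)\le\frac{1+\alpha}2\|y\|_Q^2$ for $\|y\|\le b$, and $\Psi'(y)\ge\frac{1-\alpha}2\min\{\|y\|_Q^2,\,b\|y\|_Q\}$ for all $y$.
\item[(b)] A rule with expected loss $\bar\ell$ in the instance $P'$ satisfies $\E'\|a-a'\|_Q\le K\sqrt{\bar\ell}$.
\end{enumerate}
Moreover, $w'\to w^*$, $\E\|a'-a^*\|_Q\to0$, and $c'\to c$, uniformly over $\cN_T$.
\end{lemma}

\begin{IEEEproof} See Appendix B. \end{IEEEproof}

\begin{theorem}\label{thm_lower}
Let Assumption \ref{ass_smooth} hold, and write $R_T(\pi,P')$ for the regret of the policy $\pi$ when requests are drawn from $P'$. Then
\begin{equation}\label{eq_exact}
\lim_{T\to\infty}\ \inf_\pi\frac{R_T(\pi,P)}{\log T}=\frac c2,
\qquad\qquad
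\lim_{T\to\infty}\ \inf_\pi\sup_{P'\in\cN_T}\frac{R_T(\pi,P')}{\log T}=c,
\end{equation}
where the infima are over all feasible randomized policies. RQP satisfies \eqref{eq_rqp} uniformly over $\cN_T$. These statements remain true if regret is measured against the best allocation in hindsight.
\end{theorem}

\begin{IEEEproof} See Appendix C. \end{IEEEproof}

The two halves of $c$ correspond to the two terms of $\epsilon_t$. A loss of about $c/(2(T-t))$ per request comes from fluctuations of the stock and is paid even when $P$ is known. A loss of about $c/(2t)$ comes from estimating the prices. The latter is the analogue of the logarithmic cost of stochastic root finding in \cite{LaiRobbins}.

\section{Online linear programs}\label{sec_olp}

In an online linear program, a request is a single pair $(r,a)$ that is accepted or rejected. For $w\ge0$ the sample function is the hinge loss $f(w,\theta)=\max(0,r-w^\top a)$. Suppose that the conditional density $q(r\mid a)$ is bounded and continuous in $r$, and define
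\[
H:=\E\big[q(w^{*\top}a\mid a)\,aa^\top\big],\qquad J:=\{i:w_i^*>0\}.
\]
Suppose also that $H_{JJ}\succ0$ and that the resources outside $J$ are strictly slack. The implicit function theorem applied to the optimality conditions then gives Assumption \ref{ass_smooth} with $Q_{JJ}=H_{JJ}^{-1}$. Therefore
\begin{equation}\label{eq_olp}
c=\tr\Big[H_{JJ}^{-1}\operatorname{Cov}\big(a_J\mathbf 1\{r>w^{*\top}a\}\big)\Big].
\end{equation}

The multisecretary problem is the case $m=1$, $a=1$. Here $V'(\beta)$ is the upper $\beta$-quantile of $r$. If the density $q$ is positive and continuous near $w^*$, then $c=\rho(1-\rho)/q(w^*)$. For uniform rewards and $\rho=1/2$, the optimal regret is asymptotic to $\frac18\log T$ with known distribution and to $\frac14\log T$ in the local minimax sense.

This example also shows that the tradeoff in Theorem \ref{thm_finite} has the right order. Let $\varphi<1/4$, and let $q$ be symmetric about $1/2$ and equal to $2\varphi$ on $[1/4,3/4]$. Then $c>1/(9\varphi)$ on the interval $|\rho-1/2|<\varphi/2$. On a set of budgets of length $\varphi$, every policy thus has regret at least $(18\varphi)^{-1}\log T$ for large $T$.

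Finally, let $r$ have the Cantor distribution. There is no density, the support is infinite, and $V$ has a kink at every dyadic budget, so $V$ is not smooth near any point. The quantile function is a pure jump function, and hence $Q=0$ almost everywhere. Theorem \ref{thm_rqp} gives $R_T\le(\Gamma+o(1))\log T$ at almost every budget, for every $\Gamma>0$.

\section{Conclusions}

Online allocation with an unknown request distribution was considered. A regularized quasi-Newton price update was shown to have logarithmic regret for every distribution of bounded requests and almost every budget, and a finite horizon bound with distribution free constants was derived. For smooth nondegenerate instances, the optimal coefficient was found to be $\tr(Q\Sigma)/2$ with known distribution and twice that without.

Nothing is claimed at the exceptional budgets, where methods designed for degenerate instances \cite{VeraBanerjee,JMZ,BKK} remain relevant. The coefficient is proved optimal only under Assumption \ref{ass_smooth}. The parameters in \eqref{eq_parameters} were chosen to keep the proof short, and Theorem \ref{thm_rqp} gives no useful rate for its $o(1)$ term. Updating the curvature estimate throughout the horizon is a natural way to seek one.

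\section*{Appendix A: Proof of Proposition \ref{prop_sgd}}

Write $a_t:=a(u_t,\theta_t)$ and let $\eta$ be the step size in \eqref{eq_sgd}. Expand $\|u_{t+1}-u\|^2$, use $\|\beta-a_t\|^2\le m$, and telescope. On every sample path, for all $k\le S$ and $\|u\|\le2/\nu$,
\begin{equation}\label{eq_ogd}
\sum_{t\le k}(u_t-u)^\top(\beta-a_t)\le\frac{\|u\|^2}{2\eta}+\frac{\eta mS}2\le A\sqrt S .
\end{equation}

(i) Let $k$ be the number of requests served by best response, which is a stopping time. For $t\le k$ we have $r_t=\beta^\top u_t+f(u_t,\theta_t)-u_t^\top(\beta-a_t)$. Since $F_\beta\ge V(\beta)$, the expected reward is at least $\E[kV(\beta)-\sum_{t\le k}u_t^\top(\beta-a_t)]$. If $k=S$, take $u=0$ in \eqref{eq_ogd}. Otherwise some resource $i$ has $\sum_{t\le k}a_{ti}>S\beta_i-1$, and we take $u=\chi_i/\beta_i$. In both cases
\[
\sum_{t\le k}u_t^\top(\beta-a_t)\le A\sqrt S+\frac2\nu-(S-k).
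\]
The claim follows from $V(\beta)\le1$ and $2/\nu\le A$.

(ii) Let $u$ minimize $F_\beta$, so that $\|u\|\le2/\nu$ by \eqref{eq_price_bound}. By convexity,
\[
S\big(F_\beta(\bar u)-V(\beta)\big)\le\sum_{t\le S}\E\big[(u_t-u)^\top(\beta-a_t)\mid\cF_{t-1}\big].
\]
Given $\cF_{t-1}$, the variable $(u_t-u)^\top(\beta-a_t)$ lies in an interval of length $\|u_t-u\|_1\le2A$. By the Azuma--Hoeffding inequality, the right hand side exceeds the sum in \eqref{eq_ogd} by more than $A\sqrt{2S\Lambda}$ with probability at most $e^{-\Lambda}$. The claim follows because $1+\sqrt{2\Lambda}\le3\sqrt\Lambda$.

\section*{Appendix B: Proof of Lemma \ref{lem_stability}}

We compare a change of distribution with a change of budget. The rule $a'$ has zero loss at the prices $w'$. Hence, almost surely under both $P$ and $P'$,
\begin{equation}\label{eq_bregman}
d(e,\theta):=f(w'+e,\theta)-f(w',\theta)+e^\top a'(\theta)\ge0\qquad\text{for all }e.
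\end{equation}
Let $\beta:=\E a'$. Since $\E'a'=\rho$, we have $\|\beta-\rho\|_\infty\le\delta$, and
\[
\E'd(e,\theta)=D'(e),\qquad \E\, d(e,\theta)=F_\beta(w'+e)-F_\beta(w')=:D_\beta(e).
\]
As $D_\beta\ge0$, the vector $w'$ minimizes $F_\beta$. Thus $w'=\nabla V(\beta)\to w^*$. Because $d\ge0$, we also have $(1-\delta)D_\beta\le D'\le(1+\delta)D_\beta$. The conjugate of $D_\beta$ is $\Psi_\beta(y):=V(\beta)-w'^\top y-V(\beta-y)$. Taking conjugates gives
\begin{equation}\label{eq_sandwich}
(1+\delta)\Psi_\beta\Big(\frac y{1+\delta}\Big)\le\Psi'(y)\le(1-\delta)\Psi_\beta\Big(\frac y{1-\delta}\Big).
\end{equation}

By Assumption \ref{ass_smooth} and Taylor's theorem, $\Psi_\beta(y)=(\frac12+o(1))\|y\|_Q^2$ as $\beta\to\rho$ and $y\to0$. This proves the upper bound in (a). For the lower bound, suppose only that $\|y\|_Q$ is small. Let $\tilde y$ agree with $y$ on $J$ and vanish elsewhere. Then $\tilde y$ is small, and $\nabla V(\beta-\tilde y)$ vanishes outside $J$. Concavity gives $V(\beta-y)\le V(\beta-\tilde y)$ whenever the left side is defined, so $\Psi_\beta(y)\ge\Psi_\beta(\tilde y)$. With \eqref{eq_sandwich}, this proves the lower bound for $\|y\|_Q\le b$. It extends to all $y$ because $\Psi'$ is convex and $\Psi'(0)=0$.

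Since $\|y\|_Q$ is bounded on the domain of $\Psi'$, part (a) implies that $\Psi'(y)$ is at least a positive constant times $\|y\|_Q^2$. Lemma \ref{lem_splice} then gives (b). In the instance $P$, the rule $a'$ has loss at most $\|w'-w^*\|_1$, as in \eqref{eq_loss}. Part (b) applied to $P$ yields $\E\|a'-a^*\|_Q\to0$, and hence $c'\to c$.

\section*{Appendix C: Proof of Theorem \ref{thm_lower}}

By Lemma \ref{lem_stability}, $\omega\to0$ and $c'\to c$ uniformly over $\cN_T$. Hence \eqref{eq_rqp} holds uniformly, as noted after Theorem \ref{thm_rqp}. Since $\Gamma>0$ is arbitrary, that theorem gives both upper bounds in \eqref{eq_exact}.

For the lower bounds, fix $\alpha$ and take $b$ and $K$ from Lemma \ref{lem_stability}. Let $Z:=1+\sqrt{m\|Q\|}$, which bounds $\|y\|_Q$ on $[-1,1]^m$. The error terms below are uniform over policies and over $\cN_T$, but may depend on $\alpha$. Losses under $P'$ refer to the prices $w'$. By \eqref{eq_wald},
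\begin{equation}\label{eq_split}
R_T(\pi,P')=\sum_{t\le T/2}\E'\ell_t+W,\qquad W:=\E'\Big[\sum_{t>T/2}\ell_t+w'^\top G_T\Big].
\end{equation}
All terms are nonnegative, because feasibility means $G_T\ge0$. Given $\cF_{t-1}$, the decision at time $t$ is a rule. Let $z_t:=Q^{1/2}\E'[g_t\mid\cF_{t-1}]$. Lemma \ref{lem_splice} and Lemma \ref{lem_stability}(a) imply
\begin{equation}\label{eq_fenchel}
\E'[\ell_t\mid\cF_{t-1}]\ge(1-\alpha)\big(x^\top z_t-\tfrac12\|x\|^2\big)\qquad\text{for all }\|x\|\le b/2 .
\end{equation}
We bound the two terms of \eqref{eq_split} with two choices of $x$.

\medskip\noindent\textbf{Fluctuations of the stock.}
The first choice is a martingale, in the spirit of martingale duality for stochastic control \cite{BSS}. For $i\in J$ we have $w_i^*>0$, because $\partial_iV\ge0$ near $\rho$ and $Q_{ii}>0$. Since $Q$ vanishes outside the block $Q_{JJ}$, we may decrease $b$ so that, for large $T$,
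\begin{equation}\label{eq_terminal}
\tfrac b2\|G\|_Q\le w'^\top G\qquad\text{for all }G\ge0 .
\end{equation}

Fix an integer $S\ge\max\{4Z/b,\,32Z^2/(\alpha b^2)\}$ and let $\mathcal T:=\{t:T/2<t\le T-S\}$. The vectors $\zeta_t:=Q^{1/2}(\rho-a'(\theta_t))$ are independent and centered, with $\E'\|\zeta_t\|^2=c'$ and $\|\zeta_t\|\le Z$. Let $X_0:=0$, let $X_t:=X_{t-1}$ for $t\notin\mathcal T$, and let
\[
X_t:=X_{t-1}+\frac{I_t\zeta_t}{T-t},\qquad I_t:=\mathbf 1\{\|X_{t-1}\|\le b/4\},\qquad t\in\mathcal T .
\]
This martingale satisfies $\|X_t\|\le b/2$ and $\E'\|X_t\|^2\le2Z^2/S$. Chebyshev's inequality gives $\E'I_t\ge1-\alpha$. Therefore
\[
\Xi:=\sum_{t\in\mathcal T}\frac{\E'I_t}{T-t}\ge(1-\alpha)\log T-O(1),
\qquad
\sum_{t\le T}\E'\|X_{t-1}\|^2=c'\,\Xi ,
\]
where the equality uses orthogonality of the increments. Next, write $Q^{1/2}g_t=\zeta_t-Q^{1/2}(a_t-a'(\theta_t))$. The martingale property and Lemma \ref{lem_stability}(b) give
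\begin{equation}\label{eq_duality}
\E'[X_T^\top Q^{1/2}G_T]=\sum_{t\le T}\E'[X_t^\top Q^{1/2}g_t]
\ge\sum_{t\le T}\E'[X_{t-1}^\top z_t]+c'\,\Xi-ZK\sum_{t\in\mathcal T}\frac{\sqrt{\E'\ell_t}}{T-t}.
\end{equation}
The last sum is at most $2\sqrt W$ by the Cauchy--Schwarz inequality. The left hand side is at most $\E'[w'^\top G_T]$ by \eqref{eq_terminal}. Now sum \eqref{eq_fenchel} with $x=-X_{t-1}$ over $t>T/2$, recall that $X_{t-1}=0$ for the other $t$, and use \eqref{eq_duality}. The result is $W/(1-\alpha)+2ZK\sqrt W\ge c'\Xi/2$, which implies
\begin{equation}\label{eq_end}
W\ge(1-\alpha)^2\Big(\frac c2-o(1)\Big)\log T .
\end{equation}
Taking $P'=P$ and letting $\alpha\to0$ proves the first limit in \eqref{eq_exact}.

\medskip\noindent\textbf{Estimation of the prices.}
The second choice is a score, as in the proof of the van Trees inequality \cite{GillLevit}. Let $\zeta(\theta):=Q^{1/2}(\rho-a^*(\theta))$ and $dP_\eta:=(1+\eta^\top\zeta)\,dP$. Draw $\eta\in\mathbb R^m$ from the density $\psi$ proportional to $(1-Z^2\|\eta\|^2/\delta^2)_+^4$, so that $P_\eta\in\cN_T$, and then draw the requests from $P_\eta$. Write $\bar\E$ for the joint expectation. For $\delta^{-3}\le t\le T/2$ define
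\[
U:=\nabla_\eta\log\Big[\psi(\eta)\prod_{s<t}\big(1+\eta^\top\zeta(\theta_s)\big)\Big]
=\nabla\log\psi(\eta)+\sum_{s<t}\frac{\zeta(\theta_s)}{1+\eta^\top\zeta(\theta_s)} .
\]
The first term has fourth moment $O(\delta^{-4})$. Given $\eta$, the summands are independent, centered, and bounded, with second moment at most $c/(1-\delta)$. Hence
\begin{equation}\label{eq_score}
\bar\E\|U\|^2\le(c+o(1))\,t,\qquad \bar\E\|U\|^4=O(t^2).
\end{equation}

For fixed past requests and seed, the rule $a_t(\cdot)$ does not depend on $\eta$. Thus $z_t=\int(1+\eta^\top\zeta)\,Q^{1/2}(\rho-a_t)\,dP$ is affine in $\eta$, with divergence
\[
\int\zeta^\top Q^{1/2}(\rho-a_t)\,dP\ge c-Z\int\|a_t-a^*\|_Q\,dP .
\]
Bound the last integral by passing through the optimal rule of $P_\eta$ and using Lemma \ref{lem_stability}. Since $\psi$ is continuously differentiable with compact support, integration by parts in $\eta$ gives
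\begin{equation}\label{eq_parts}
-\bar\E[U^\top z_t]\ge c-o(1)-2ZK\sqrt{\bar\E\ell_t}.
\end{equation}
Use \eqref{eq_fenchel} with $x=-U/t$ if $\|U\|\le bt/2$, and with $x=0$ otherwise. The truncation changes $\bar\E[x^\top z_t]$ by at most $8Z\,\bar\E\|U\|^4/(b^3t^4)=O(t^{-2})$. From \eqref{eq_score} and \eqref{eq_parts} we obtain
\[
t\,\bar\E\ell_t\ge(1-\alpha)\Big(\frac c2-o(1)-2ZK\sqrt{\bar\E\ell_t}\Big).
\]
Either $t\,\bar\E\ell_t\ge c$, or the square root is $o(1)$. In both cases $t\,\bar\E\ell_t\ge(1-\alpha)(c/2-o(1))$. The sum of $1/t$ over $\delta^{-3}\le t\le T/2$ is $(1-o(1))\log T$. Average \eqref{eq_split} over $\eta$, use \eqref{eq_end} for the second term, and let $\alpha\to0$. This proves the second limit in \eqref{eq_exact}.

\medskip\noindent\textbf{Hindsight benchmark.}
It suffices to show that, uniformly over $\cN_T$, the expected hindsight optimum is within $O(1)$ of $T$ times the fluid value. The latter is the expectation of $B:=\sum_t[\rho^\top w'+f(w',\theta_t)]\le2T$, and $B$ bounds the hindsight optimum from above by weak duality.

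Apply \eqref{eq_dual} and \eqref{eq_price_bound} to the empirical distribution of the requests. With $d$ as in \eqref{eq_bregman} and $Y:=\sum_t(\rho-a'(\theta_t))$, the hindsight optimum over convexified menus equals
\begin{equation}\label{eq_offline}
B+\min_{\|e\|\le2/\nu}\Big[e^\top Y+\sum_td(e,\theta_t)\Big].
\end{equation}
By Lemma \ref{lem_stability}(a) and \eqref{eq_conjugate}, there is a constant $\mu>0$ such that $\E'd(e,\theta)=D'(e)\ge\mu\|e\|^2$ on this ball. The function $d(\cdot,\theta)$ is $\sqrt m$-Lipschitz, so $0\le d(e,\theta)\le\sqrt m\|e\|$. For fixed $e$ with $\|e\|\ge T^{-1/2}$, the multiplicative Chernoff bound shows that $\sum_td(e,\theta_t)\ge\mu T\|e\|^2/2$ except with probability $\exp(-\mu\sqrt T/(8\sqrt m))$.

Take a union bound over the points of norm at least $T^{-1/2}$ in a $1/T$-net of the ball, which has $O(T^m)$ points. At the other net points use $d\ge0$. With probability $1-O(1/T)$ we then have $\sum_td(e,\theta_t)\ge\mu T\|e\|^2/2-O(1)$ on the whole ball. On this event, \eqref{eq_offline} is at least $B-\|Y\|^2/(2\mu T)-O(1)$. On its complement, \eqref{eq_offline} is nonnegative. Since $\E'\|Y\|^2\le mT$, the expectation of \eqref{eq_offline} is at least $\E'B-O(1)$.

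Finally, by the Shapley--Folkman lemma \cite{Starr}, every point of $\sum_t\operatorname{conv}\cM(\theta_t)\subset\mathbb R^{m+1}$ is a sum in which all but at most $m+1$ terms belong to the menus themselves. Replacing those terms by $(0,0)$ preserves feasibility and loses a reward of at most $m+1$.

\end{document}
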